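# The Power of Lotteries in Small Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much randomization can add to the gains from trade of a double auction that must be dominant-strategy truthful, and must be individually rational and strongly budget-balanced in every realization. In bilateral trade it is known to add nothing. We determine the worst-case answer for every other market of identical goods. With one seller and two or more buyers, lotteries can double the gains from trade of the best deterministic mechanism, even for independent values, and they never do more. With at least two agents on each side and arbitrary joint distributions, the tight factor is 3. The upper bounds hold separately at every profile of values. The lower bounds use a second buyer, who is ordinarily just a price setter, to absorb the budget imbalances of the first.

## 1 Introduction

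A market that receives no subsidy must give up some beneficial trades in order to be truthful [MS83]. In a large market the loss is negligible [McA92]. In a small market it can be most of the surplus, so it matters exactly which mechanisms the designer may use.

Babaioff, Frey and Nisan [BFN24] study the gains from trade (GFT) of *simple* mechanisms. These are deterministic, dominant-strategy truthful, normalized, ex-post individually rational and strongly budget-balanced. For one seller and two buyers, they show that a nearly optimal simple mechanism can be learned from samples when values are independent, but not in general. They note that randomizing over simple mechanisms gains nothing, and they list general randomized mechanisms among the classes to which learning might be extended.

We ask a question that comes before learning: *how much GFT does the benchmark of simple mechanisms lose by being deterministic?* We drop determinism and keep everything else.

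**Definition 1.1.** A randomized mechanism is a *lottery mechanism* if:

1. For every agent and all bids of the others, bidding truthfully maximizes the agent's expected utility.
2. In every realization, non-traders pay nothing, the payments sum to zero, and no truthful agent has negative utility.

The simple mechanisms are exactly the deterministic lottery mechanisms. For a prior $\mathbf V$, let $\mathrm{OPT}_{\rm simple}(\mathbf V)$ and $\mathrm{OPT}_{\rm lot}(\mathbf V)$ be the suprema of the expected GFT over the two classes.

### Starting point: bilateral trade

With one seller and one buyer, a lottery mechanism is essentially a random posted price [HR87, ČP16], so the two optima coincide. Lotteries are also useless in an auction whose seller has a known value, since there the second-price auction with that reserve is efficient. One might therefore expect them to be useless when a strategic seller faces two buyers.

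We first show that their power is at least bounded, whatever the size of the market.

**Theorem 1.** *For $m$ sellers, $n$ buyers and every joint prior $\mathbf V$, we have $\mathrm{OPT}_{\rm lot}(\mathbf V)\le \rho\cdot \mathrm{OPT}_{\rm simple}(\mathbf V)$, where*
$$\rho=\begin{cases}1& m=n=1,\\ 2& \min\{m,n\}=1<\max\{m,n\},\\ 3& m,n\ge 2.\end{cases}$$

### Beyond bilateral trade: 2 buyers and 1 seller

Our main result is that the expectation above fails by the largest margin that Theorem 1 allows.

**Theorem 2.** *For every $\varepsilon>0$ there is a finitely supported product distribution $\mathbf V$ on $[0,1]^3$, for one seller and two buyers, such that $\mathrm{OPT}_{\rm lot}(\mathbf V)>(2-\varepsilon)\,\mathrm{OPT}_{\rm simple}(\mathbf V)$.*

Thus, in the very setting where [BFN24] learn the best simple mechanism, that mechanism may obtain only about half of the GFT of a lottery mechanism.

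The idea is as follows. Given the other bids, a simple mechanism offers a buyer and the seller a single price. It must choose between a low price, which suits low buyers, and a high price, which suits costly sellers. Honoring both creates a deficit when a cheap seller meets a high buyer. We cover this deficit by sometimes selling to the other buyer. We then spread the two prices over many scales, so that at any profile only one scale needs his help. The cost in probability becomes negligible.

### Two agents on each side

**Theorem 3.** *For every $\varepsilon>0$ there is a finitely supported joint distribution $\mathbf V$ on $[0,1]^4$, for two sellers and two buyers, such that some lottery mechanism obtains a $1-\varepsilon$ fraction of the first-best GFT, while every simple mechanism obtains at most a $\frac13+\varepsilon$ fraction.*

Both lower bounds extend to larger markets and to their mirror images (Section 2). Hence **the factor in Theorem 1 is tight for all $m$ and $n$**. The lower bounds also hold against deterministic mechanisms that are only weakly budget-balanced.

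Finally, Section 6 shows that lotteries do not circumvent the impossibility of learning under correlation. With one seller, the best worst-case additive loss of a learner is exactly $1/4$, however many samples it has.

### Open Problems

The prior in Theorem 3 is correlated. For independent values and $m,n\ge2$, we only know that the factor lies between 2 and 3. Our tight instances have many scales and small absolute GFT, and we do not know the factor for identically distributed buyers or under hazard-rate assumptions. We also leave open whether a nearly optimal lottery mechanism can be learned from samples of independent values.

### 1.1 Additional related work

The closest work is by Babaioff, Nisan and Shaulker [BNS26]. They show that in bilateral trade, randomization *together with money burning* can beat posted prices by an unbounded factor. Theorem 1 shows that without burning, the gain from randomization is bounded in every market. We use two devices that appear in their construction: covering a deficit by a small extra probability of trade at a high price, and letting trade probabilities grow slowly along a grid. The difficulty specific to our setting is that no profile may have a surplus either, including profiles outside the support.

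The bilateral characterization is due to Hagerty and Rogerson [HR87] and Čopič and Ponsatí [ČP16]; see also [LSD+26]. Section 3.1 gives a short proof of the form that we need. Yoon [Yoo21] shows that with more than two agents, robust double auctions need not be posted prices, and studies the non-bossy ones. We know of no earlier bound on the gap between lottery mechanisms and simple ones beyond bilateral trade.

Our upper bound uses the SBBA mechanism of Segal-Halevi, Hassidim and Aumann [SHA16]. For one seller, its case split resembles the analysis of the lookahead auction [Ron01]. The power of randomization for revenue with correlated bidders is studied in [DFK11].

## 2 Model and Notation

There are $m$ sellers, each owning one of $m$ identical items, and $n$ unit-demand buyers. Seller $j$ has value $s_j\ge0$ and buyer $i$ has value $v_i\ge 0$. Agents are risk neutral with quasi-linear utilities, bids are binding, and mechanisms are measurable.

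An outcome specifies payments and equally many trading buyers and trading sellers. Its GFT is the total value of the trading buyers minus that of the trading sellers. We write $\mathrm{GFT}(M,\mathbf v)$ for the expected GFT of $M$ at the profile $\mathbf v$, and $\mathrm{OPT}(\mathbf v)$ for the first best. An outcome is *admissible* if it satisfies condition 2 of Definition 1.1. The GFT of an admissible outcome equals the sum of the utilities, so it is non-negative.

**Shifting, mirroring and padding.** Our constructions use arbitrary real bids. An increasing affine change of scale moves a finite support into $[0,1]$ and preserves ratios of GFT. Negating all bids and prices exchanges the roles of buyers and sellers.

To enlarge a market, add buyers with fixed values far below the support and sellers with fixed values far above it. Our lottery mechanisms ignore these agents. They trade in no admissible outcome and do not affect the hypothesis of the next lemma, so our bounds on simple mechanisms are unchanged.

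**Lemma 2.1.** *Let $M$ be a simple mechanism. Fix a seller, a buyer, and bids of all other agents such that no other buyer bids more than any other seller. Suppose that both chosen agents trade when they bid $s\le v$, and also when they bid $s'\le v'$. Then $[s,v]$ and $[s',v']$ intersect.*

*Proof.* Suppose that $v<s'$, and consider the values $(s,v')$. By bidding $v$, the buyer could trade and pay at most $v$. By truthfulness, he therefore trades and pays at most $v$. Likewise, the seller trades and receives at least $s'$. The other traders are equally many buyers and sellers, and by individual rationality their net payment is at most zero. So $M$ runs a deficit, a contradiction. ∎

This lemma and the non-negativity of GFT are all that our lower bounds use about simple mechanisms. Both also hold under weak budget balance.

## 3 Lotteries Gain at Most a Factor of Three

In this section we split the profiles into two kinds. In the first, one pair of agents is effectively alone, and a lottery is no better than a random price. In the second, some other agent's bid can serve as the price.

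### 3.1 Isolated Pairs

Fix a lottery mechanism $M$, a seller $j$, a buyer $i$, and the bids of all other agents. Let $I$ be the interval of non-negative numbers that are strictly above every other buyer's bid and strictly below every other seller's bid. The pair is *isolated* if its bids satisfy $s\le v$ and $s,v\in I$.

When $s,v\in I$, no other agent can trade. Otherwise we could match the trading buyers to the trading sellers without matching $i$ to $j$, and every matched pair would have negative gains. Let $x(s,v)$ be the probability that $i$ and $j$ trade. For $A=[s,v]$ we also write $x(A)$.

**Lemma 3.1.** *If $A_1,\dots,A_k\subseteq I$ are pairwise disjoint compact intervals of positive length, then $\sum_l x(A_l)\le 1$.*

*Proof.* By Myerson's lemma [Mye81], $x$ is monotone under inclusion of intervals, and each agent's utility is an integral of $x$ over the agent's own bid. The two utilities are non-negative and sum to $(v-s)x(s,v)$, so both vanish at $s=v$. Hence
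$$(v-s)\,x(s,v)=\int_s^v \big(x(s,t)+x(t,v)\big)\,dt. \tag{1}$$
In other words, cutting an interval at a uniformly random point preserves the expected sum of $x$ over its pieces.

Let $A\subseteq I$ be a compact interval containing all the $A_l$, and draw $r$ independent uniform points from $A$. For an interval $B\subseteq A$, let $X(B)$ be the sum of $x$ over the pieces into which these points cut $B$. Adding the points one at a time and using (1) gives $\mathbb E[X(B)]=x(B)$.

All but at most $2k$ pieces of the intervals $A_l$ are pieces of $A$, so always $\sum_l X(A_l)\le X(A)+2k$. If some point falls between every two consecutive intervals, then their pieces lie in distinct pieces of $A$, and so $\sum_l X(A_l)\le X(A)$. The probability of this event tends to 1 as $r\to\infty$. Taking expectations gives $\sum_l x(A_l)\le x(A)\le1$. ∎

**Lemma 3.2.** *There is a distribution $M^0$ over simple mechanisms such that $\mathrm{GFT}(M^0,\mathbf v)\ge \mathrm{GFT}(M,\mathbf v)$ at every profile with an isolated pair.*

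*Proof.* Fix a pair and the other bids. Let $G(t)$ be the supremum of $\sum_l x(A_l)$ over families as in Lemma 3.1 whose endpoints are rational and strictly less than $t$. Then $G$ is non-decreasing and left-continuous, and $0\le G\le1$. As a countable supremum, it is measurable in the other bids.

Let $s<v$ be in $I$. There are rationals $s'\le s$ and $v'\ge v$ in $I$ arbitrarily close to $s$ and $v$. Appending $[s',v']$ to a family shows that $G(t)\ge G(s')+x(s,v)$ for all $t>v'$. In the limit,
$$G(v^+)-G(s)\ge x(s,v).$$
Draw $u$ uniformly from $[0,1]$, and put $p=\sup\{t:G(t)\le u\}$. If $G(s)\le u<G(v^+)$, then $p\in[s,v]$. So $p\in[s,v]$ with probability at least $x(s,v)$.

For each $u$, let every pair trade at its own price $p$ whenever $p\in I$ and $s\le p\le v$. Only the unique highest buyer and the unique lowest seller can satisfy this, so at most one pair trades. Moreover, each agent faces at most one take-it-or-leave-it price, which is determined by the other bids. Hence this mechanism is simple. ∎

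### 3.2 Profiles without an Isolated Pair

We use the two versions of SBBA [SHA16]. Rank all agents by decreasing bid, breaking ties first in favor of buyers and then by index. Independently of the bids, draw a uniformly random priority order.

- In $M^+$, the agent of rank $m$ is the *pivot*. All buyers ranked above the pivot trade, with equally many sellers ranked below it, chosen by priority.
- In $M^-$, the pivot has rank $m+1$. All sellers ranked below it trade, with equally many buyers ranked above it, chosen by priority.

In both, the price is the pivot's bid. Let $q$ be the number of buyers in the top $m$ ranks. It is also the number of sellers in the bottom $n$ ranks, so both mechanisms are well defined. The first best trades exactly these $2q$ agents.

For each priority order, both mechanisms are simple. Indeed, in $M^+$ a buyer can trade only if he outranks the $(m-1)$-st of the other agents, who is then the pivot. A seller can trade only if she is outranked by the $m$-th of the others, who is then the pivot. Subject to this, the agent's bid does not affect the outcome. The argument for $M^-$ is symmetric.

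**Lemma 3.3.** *If $\mathbf v$ has no isolated pair, then $\mathrm{GFT}(M^+,\mathbf v)+\mathrm{GFT}(M^-,\mathbf v)\ge\mathrm{OPT}(\mathbf v)$.*

*Proof.* If rank $m$ is a seller, then $M^+$ is efficient. If rank $m+1$ is a buyer, then $M^-$ is efficient. Otherwise $q\ge1$. If $q=1$, the tie-breaking rule makes the agents of ranks $m$ and $m+1$ an isolated pair. So $q\ge2$.

Let $\pi$ be the price in $M^+$. Then $\mathrm{OPT}(\mathbf v)$ is the sum of the non-negative terms $v_i-\pi$, over the buyers above the pivot, and $\pi-s_j$, over the $q$ sellers below it. The mechanism loses one uniformly random seller term, so it obtains at least $\frac12\mathrm{OPT}(\mathbf v)$. By symmetry, so does $M^-$. ∎

### 3.3 Proof of Theorem 1

By Lemmas 3.2 and 3.3, at every profile,
$$\mathrm{GFT}(M,\mathbf v)\le \mathrm{GFT}(M^0,\mathbf v)+\mathrm{GFT}(M^+,\mathbf v)+\mathrm{GFT}(M^-,\mathbf v).$$
The expectation of each term on the right is at most $\mathrm{OPT}_{\rm simple}(\mathbf V)$. Finally, $M^+$ never trades if $m=1$, and $M^-$ never trades if $n=1$. ∎

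## 4 A Factor of Two under Independence

In this section there is one seller and there are two buyers. We build a lottery mechanism as a sum of pieces, each of which is truthful and exactly balanced.

### 4.1 Tickets and Schemes

A *ticket* $(w,p)$ has a weight $w\ge0$ and a price $p$. It stands for a trade at price $p$ that takes place with probability proportional to $w$. Its *worth* to a seller of value $s$ is $w(p-s)$.

**Definition 4.1 (Scheme).** A *scheme* offers each buyer a finite list of tickets. The list does not depend on his own bid, and its prices are at least the seller's bid. He takes exactly the tickets whose price is at most his bid. The tickets taken by both buyers form the seller's *bundle*. We require that the seller maximize the total worth of her bundle by bidding truthfully.

Schemes can be added, by concatenating their lists. If the total weight of the bundle never exceeds $W$, the scheme gives a lottery mechanism: execute at most one ticket of the bundle, choosing $(w,p)$ with probability $w/W$. A truthful buyer takes exactly the tickets that do not hurt him, so the mechanism is truthful. Every executed trade is a payment from one buyer to the seller, at a price between their bids.

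To verify the seller's incentives, fix the buyers' bids and let her bid decrease. By Myerson's lemma, the following suffices.

> **(∗)** The bundle starts empty and changes at finitely many points. At each such point its weight does not decrease, and a seller whose value is that point is indifferent to the change.

### 4.2 Offering Two Prices at Once

Fix $a<y<y'<c<P$. For $p>a$, define the ticket
$$T(p)=\Big(\frac{c-a}{p-a},\;p\Big).$$
All of these tickets have the same worth, $c-a$, to a seller of value $a$. Note that $T(c)=(1,c)$.

**Definition 4.2 (Bridge).** Call one buyer *main*, with bid $v$, and the other the *helper*, with bid $h$. The *bridge* with parameters $(a,y,y',c,P)$ makes the following offers and no others.

- If $y\le h<y'$, the main buyer is offered $T(c)$ when $a<s\le c$, and both $(1,a)$ and $T(P)$ when $s\le a$.
- If $c\le v<P$, the helper is offered $T(y')$ when $a<s\le y'$, and $T(y)$ when $s\le a$.

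So when the helper bids in $[y,y')$, the main buyer trades with weight at least 1 whenever *either* $a$ or $c$ lies in $[s,v]$.

**Lemma 4.3.** *Every bridge is a scheme.*

*Proof.* The conditions on the offers are immediate. The bundle is empty except in the following cases.

| Buyers' bids | Bundle for $s>a$ | Bundle for $s\le a$ |
|---|---|---|
| $y\le h<y'$, $a\le v<c$ | empty | $(1,a)$ |
| $y\le h<y'$, $c\le v<P$ | $T(c)$ if $s\le c$ | $(1,a)$ and $T(y)$ |
| $y\le h<y'$, $v\ge P$ | $T(c)$ if $s\le c$ | $(1,a)$ and $T(P)$ |
| $h\ge y'$, $c\le v<P$ | $T(y')$ if $s\le y'$ | $T(y)$ |

In each row the weight grows as $s$ falls. The first ticket appears when $s$ reaches its price, where it is worth zero. In the last three rows, both bundles are worth $c-a$ at $s=a$. Hence (∗) holds. ∎

### 4.3 Packing the Bridges

Fix an integer $N\ge3$. Below, $o(1)$ refers to $N\to\infty$. Put
$$e_r=r(N+1),\qquad y_r=-N^{e_r}.$$
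For $r=1,\dots,2N$, *block* $r$ consists of the $N$ bridges with parameters
$$(a,y,y',c,P)=(-N^t,\;y_r,\;y_r+1,\;N^t,\;N^{t+1}),\qquad e_r<t<e_{r+1}.$$
The helper in block $r$ is buyer 1 if $r$ is odd, and buyer 2 if $r$ is even.

**Lemma 4.4.** *In the sum of all blocks, the bundle always has weight at most $N+8$.*

*Proof.* A bridge makes an offer to its helper only if the main buyer bids in $[N^t,N^{t+1})$. These intervals are disjoint, so each buyer takes at most one ticket as a helper. Its weight is at most $2N^t/(N^t-N^{t-1})\le3$. Helpers therefore contribute at most 6.

A buyer receives offers as the main buyer of block $r$ only if the other buyer bids in $[y_r,y_r+1)$. This holds for at most one $r$. The tickets he takes in that role weigh at most $N\big(1+\frac2{N+1}\big)\le N+2$.

Finally, the two buyers cannot both take tickets as main buyers. If they did, their blocks would have different parities, say $r<r'$. The main buyer of block $r$ would be the helper of block $r'$, so his bid would be less than $y_{r+1}+1$. This is below every price in block $r$. ∎

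Let $M_N$ be the resulting lottery mechanism, with $W=N+8$.

### 4.4 Proof of Theorem 2

The prior imitates the familiar auction with two equal-revenue bidders, in which the second-price auction and very high prices each earn 2. The mechanism $M_N$ will collect both amounts.

**The prior.** Let $Z=|y_{2N+1}|$. Each buyer has value $Z$ with probability $1/Z$. Otherwise he has a *low* value, which is uniform on $\{y_1,y_3,\dots,y_{2N-1}\}$ for buyer 1 and on $\{y_2,y_4,\dots,y_{2N}\}$ for buyer 2.

For $k=1,\dots,N$, let $\sigma_k=y_{2k+1}/N$ be the lowest price in block $2k$. Exactly $k$ low values of each buyer are at least $\sigma_k$. Define
$$\mu_k=\frac{N}{k(k+1)}\quad (k<N),\qquad \mu_N=1,\qquad\text{so that}\quad \sum_{l\ge k}\mu_l=\frac Nk .$$
The seller has value $\sigma_k$ with probability $\mu_k/|\sigma_k|$, and value 0 otherwise. Thus $\mathbb E|s|=N$ and $\Pr[s<0]\le N/|\sigma_1|=o(1)$. The three values are independent.

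**Simple mechanisms obtain at most $2+o(1)$.** Fix a buyer and the other buyer's value. By Lemma 2.1, the finitely many intervals $[s,v]$ in the support at which he trades intersect pairwise. They therefore contain a common point $p$. By independence, his conditional expected GFT is at most
$$g(p)=\mathbb E\big[(v-s)\,\mathbb 1\{s\le p\le v\}\big].$$
It suffices to show that $g(p)\le1+o(1)$, uniformly in $p$.

The value $v=Z$ contributes at most $\Pr[s\le p]+N/Z$. If $p\ge0$, no other value contributes, and we are done. If $p<0$, this contribution is $o(1)$. Let $k$ be the smallest index with $\sigma_k\le p$; if there is none, then $g(p)=0$. The buyer has a low value that is at least $p$ with probability at most $k/N$, and then $v-s\le|s|$. So the low values contribute at most $\frac kN\sum_{l\ge k}\mu_l=1$.

**$M_N$ obtains at least $4-o(1)$.** Every trade has non-negative gains, so it suffices to count two disjoint kinds of profiles.

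First, suppose that $s=0$, one buyer has value $Z$, and the other has a low value $y_r$. The former takes the $N$ tickets $T(c)$ of block $r$, and a trade gains $Z$. This event has probability $(2-o(1))/Z$, so it contributes $2-o(1)$.

Second, suppose that $s=\sigma_k$ and both buyers have low values above $\sigma_k$. The smaller value is some $y_r$ with $r\le2k$. The other buyer takes the $N$ tickets $(1,a)$ of block $r$, and a trade gains at least $(1-1/N)|\sigma_k|$. These profiles contribute at least
$$(1-o(1))\sum_{k=1}^N\mu_k\frac{k^2}{N^2}=(1-o(1))\Big(1+\frac1N\sum_{k=1}^{N-1}\frac k{k+1}\Big)=2-o(1).$$
Taking $N$ large and rescaling to $[0,1]$ completes the proof. ∎

## 5 A Factor of Three with Two Sellers and Two Buyers

In this section we collect all three terms of Section 3.3 at once. A bridge ties its high price to the scale of its low price, so it is not suited to sharing a middle price with its mirror image. We use a different scheme, which serves many disjoint intervals below the buyers' values and has almost no weight once buyer 1 bids high.

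### 5.1 Ladders

Fix an integer $N\ge2$, and put
$$b=N^2,\qquad L=N(N+1),\qquad D=b^{L+1},\qquad p_t=-b^t\quad (t\ge1).$$

**Lemma 5.1.** *There is a scheme for one seller and two buyers such that:*

1. *The bundle is empty when $s\ge0$.*
2. *Its weight is always at most $N+1$, and is at most 2 when $v_1\ge D$.*
3. *For $1\le k\le L-N$, its weight at $(s,v_1,v_2)=(p_{k+N},0,p_k)$ is at least $N(1-1/b)^{N+1}=(1-o(1))N$.*

*Proof.* Define $\gamma>1$ by $\gamma^N=(b-b^{-N})/(b-1)$. For $1\le t\le L+1$, let $w_t=\gamma^{t-L-1}$ and $\tau_t=(w_t,p_t)$. The weights increase from $w_1\ge(1-1/b)^{N+1}$ to 1. By the choice of $\gamma$,
$$w_{t-N}\,(p_{t-N}-p_{t+1})=w_t\,(p_t-p_{t+1}). \tag{2}$$
So a seller of value $p_{t+1}$ is indifferent between $\tau_{t-N}$ and $\tau_t$.

The *level* of buyer $i$ is $\ell_i=\min\{t\ge1:v_i\ge p_t\}$. The seller's level is $\ell_s=\max\{t\ge1:s\le p_t\}$, or 0 if there is no such $t$.

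**Step 1: one ladder.** Let $R\subseteq\{1,\dots,L\}$ be a residue class modulo $N$. Let $t$ be the largest element of $R$ with $t\le\ell_s$. If there is none, no offers are made. Otherwise:

- Buyer 1 is offered $\tau_t$ if $\ell_s=t$ and $t-N<\ell_2\le t$.
- Buyer 2 is offered nothing if $\ell_1>t+N$. If $\ell_s=t$ and $\ell_1\le t$, he is offered $\tau_{t-N}$ (nothing if $t\le N$). In all other cases he is offered $\tau_t$.

To check (∗), fix the buyers' bids. Let $\kappa$ be the smallest element of $R$ with $\ell_2\le \kappa$ and $\ell_1\le \kappa+N$. If $\kappa$ does not exist or $t<\kappa$, no ticket is taken.

If $t=\kappa$, the bundle is $\tau_\kappa$. Indeed, when $\ell_s=\kappa$ and $\ell_1\le\kappa$, the minimality of $\kappa$ gives $\ell_2>\kappa-N$. Then buyer 1 takes $\tau_\kappa$ and buyer 2 takes nothing. In the remaining cases, buyer 2 takes $\tau_\kappa$ and buyer 1 takes nothing.

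If $t>\kappa$, then $\ell_1\le t$ and $\ell_2\le t-N$. Only buyer 2 takes a ticket, namely $\tau_{t-N}$ if $\ell_s=t$, and $\tau_t$ if $\ell_s>t$.

Thus the bundle changes from empty to $\tau_\kappa$ at $s=p_\kappa$, and afterwards from $\tau_{t-N}$ to $\tau_t$ at $s=p_{t+1}$. By (2), the ladder is a scheme, and its weight is at most 1.

**Step 2: all ladders.** Add the ladders of all $N$ residue classes. Write $k=\ell_2$ and $k^+=\min\{k+N,L+1\}$. If $k\le L$, also offer $\tau_{k^+}$ to buyer 1 whenever $s\le p_{k^+}$. This last offer is a posted price determined by buyer 2, so it is a scheme by itself. The sum has weight at most $N+1$.

If $k>L$ or $\ell_s<k$, buyer 1 is offered nothing. Otherwise he is offered exactly one ticket, $\tau_j$, where $j=\min\{\ell_s,k^+\}$.

**Step 3: high bids of buyer 1.** Withdraw all offers to buyer 2 when $v_1\ge D$. Whenever buyer 1 is offered $\tau_j$, also offer him $(z_j,D)$, where
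$$z_j=\sum_{t=k+1}^{j}\frac{w_{t-1}(p_{t-1}-p_t)}{D-p_t}\le\frac{p_k-p_j}{D}\le1.$$
The bundles for $v_1<D$ are unchanged. For $v_1\ge D$, a non-empty bundle consists of $\tau_j$ and $(z_j,D)$. Its weight increases with $j$ and is at most 2. The first bundle is worth zero at $s=p_k$, since $z_k=0$. For $k<j\le k^+$, the seller is indifferent at $s=p_j$ because
$$w_{j-1}(p_{j-1}-p_j)+z_{j-1}(D-p_j)=z_j(D-p_j).$$
So (∗) still holds, and properties 1 and 2 follow.

At the profile in property 3, the levels are $\ell_1=1$, $\ell_2=k$ and $\ell_s=k+N$. Every ladder has $\kappa\le k+N-1$, so every ladder contributes weight at least $w_1$. ∎

### 5.2 Proof of Theorem 3

**The mechanism.** We add three pieces:

- the scheme of Lemma 5.1 for seller 1 and the two buyers, shifted by $-D$;
- its mirror image, for buyer 1 and the two sellers;
- the ticket $(N,0)$ between seller 1 and buyer 1, taken when $s_1\le0\le v_1$.

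Each piece is truthful for all four agents, so the sum is too. The first has weight above 2 only when $s_1<0$ and $v_1<0$. The second has weight above 2 only when $s_1>0$ and $v_1>0$. In both cases the third has weight zero. Hence the total weight is at most $N+4$. Executing at most one ticket, as in Section 4.1, gives a lottery mechanism.

**The prior.** Let $K=\{1+r(N+1):0\le r<N\}$. The $N$ intervals $[p_{k+N},p_k]$, for $k\in K$, are pairwise disjoint. For each $k,l\in K$, the support has three profiles with
$$v_2=p_k-D,\qquad s_2=D-p_l,$$
in which $(s_1,v_1)$ equals
$$\underbrace{(p_{k+N}-D,\,-D)}_{\text{low}},\qquad \underbrace{(-1,\,1)}_{\text{middle}},\qquad \underbrace{(D,\,D-p_{l+N})}_{\text{high}}.$$
At each of these profiles the first best is $v_1-s_1$. Give each profile probability $\lambda/(v_1-s_1)$, where $\lambda$ is a normalizing constant. The expected first best is then $3N^2\lambda$.

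**The lottery is almost efficient.** At a middle profile, the third piece trades with probability $N/(N+4)$. At a low profile, the first piece trades with probability $1-o(1)$, by Lemma 5.1. Whichever buyer trades, the gain is at least $p_k-p_{k+N}\ge(1-1/b)(v_1-s_1)$. High profiles are symmetric. The expected GFT is therefore $(1-o(1))\,3N^2\lambda$.

**Simple mechanisms obtain about a third.** Each profile with trade contributes at most $\lambda$, so we count such profiles. Seller 2 and buyer 2 cannot trade alone, since $v_2<s_2$. Three possibilities remain.

1. *Seller 1 and buyer 1 both trade*, with or without the other pair. For fixed $k,l$, the three intervals $[s_1,v_1]$ are disjoint and $v_2<s_2$. By Lemma 2.1, this accounts for at most $N^2$ profiles.
2. *Seller 1 and buyer 2 trade alone.* This requires $s_1\le v_2$, so the profile is low. For fixed $l$, the low profiles share the bids $v_1<s_2$, and their intervals $[s_1,v_2]$ are disjoint. By Lemma 2.1, this accounts for at most $N$ profiles.
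3. *Seller 2 and buyer 1 trade alone.* By symmetry, this accounts for at most $N$ profiles.

Thus every simple mechanism obtains at most $(N^2+2N)\lambda$. Taking $N$ large and rescaling completes the proof. ∎

## 6 Learning Lotteries for General Distributions

For correlated values, [BFN24] show that every learner loses some additive constant relative to the best simple mechanism. Combining their overfitting argument with Lemma 3.1 identifies this constant for learners that output lottery mechanisms.

**Proposition 1.** *Consider one seller and $n\ge2$ buyers, with values in $[0,1]$.*

1. *There is a distribution over simple mechanisms, chosen without samples, whose GFT is within $1/4$ of the first best for every prior.*
2. *For every $t$, every $\varepsilon>0$, and every algorithm that maps $t$ samples to a lottery mechanism, there is a prior $\mathbf V$ on which the algorithm's expected GFT is at most $\mathrm{OPT}_{\rm simple}(\mathbf V)-\frac14+\varepsilon$.*

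*Proof.* For the first part we use a uniformly random price, a standard device. Run a second-price auction with a reserve drawn uniformly from $[0,1]$, and trade if the seller accepts the resulting price. If the first best is $d$, the reserve falls between the seller's value and the highest buyer's value with probability $d$, and then the efficient trade occurs. The loss is at most $d-d^2\le\frac14$.

For the second part, fix a small $\eta>0$ and a large integer $Q$. Buyer 2 is uniform on $Q$ distinct values in $[0,\eta)$, and any further buyers have value 0. Label each of these $Q$ values, independently and uniformly, with one of
$$(s,v_1)=(\eta,\tfrac12-\eta)\qquad\text{or}\qquad(s,v_1)=(\tfrac12+\eta,1-\eta).$$
The label of $v_2$ determines $(s,v_1)$. For every labeling, a simple mechanism can use $v_2$ to post a suitable price to buyer 1, and so obtain $g=\frac12-2\eta$.

Given the samples, at least $Q-t$ labels remain uniformly distributed. For each such value of $v_2$, Lemma 3.1 shows that the learned mechanism's trade probabilities under the two labels sum to at most 1. Averaged over the labelings, its expected GFT is therefore at most $g\big(\frac12+\frac tQ\big)$. For small $\eta$ and large $Q$, some labeling gives the claimed loss. ∎
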